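\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\LTLf}{LTL$_f$\xspace}
\newcommand{\Next}{\mathsf{X^{!}}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Ev}{\mathsf{F}}
\newcommand{\Al}{\mathsf{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\cur}{\mathrm{cur}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\off}{\mathit{off}}
\newcommand{\flag}{\mathit{flag}}
\newcommand{\last}{\mathit{last}}
\newcommand{\pg}{\mathrm{g}}
\newcommand{\po}{\mathrm{o}}
\newcommand{\pc}{\mathrm{c}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
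\newtheorem{example}{Example}

\title{Faster Optimal \LTLf Synthesis,\\ with Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ \LTLf objectives cannot be enforced together, optimal synthesis asks for a strategy that secures the most valuable part of them. Cao, Schewe, Tang and Zhu proved this problem 2EXPTIME-complete, using up to $2^n$ games on the product of the objectives' automata. We sharpen both halves of their theorem. Given the minimal automata, we solve max-guarantee and incremental max-observation synthesis in time $O(n|\Sigma|\prod_i(\lambda_i+1))$, where $\Sigma$ is the alphabet and $\lambda_i$ is the number of non-sink states of the $i$-th automaton. For objectives of the form $p\Until q$, the number of states to be processed drops to $2^n$, from $4^n$ and $3^n$ respectively. We then show that, under the Strong Exponential Time Hypothesis, the factor that our algorithms spend per objective is optimal for \emph{every} satisfiable formula. It cannot be lowered on instances that consist of at most two auxiliary objectives and $n$ copies of the formula, each reading a subsequence of the trace. We obtain matching bounds of the same kind for the combination of the two criteria, and an unconditional one for the size of max-observation strategies.
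\end{abstract}

\section{Introduction}

Reactive synthesis turns a temporal specification into a strategy that fulfils it whatever the environment does~\cite{PR89}. For tasks of finite duration, specifications are commonly written in Linear Temporal Logic on finite traces (\LTLf)~\cite{DV13}, and a strategy is found by solving a reachability game on a deterministic finite automaton (DFA)~\cite{DV15}. A specification is often a long list of short objectives, and the agent may be unable to enforce the whole list.

Cao, Schewe, Tang and Zhu~\cite{CSTZ26} address this situation with \emph{optimal} \LTLf synthesis. In \emph{max-guarantee} synthesis, the agent promises a set of objectives of largest weight before the execution starts. In \emph{max-observation} synthesis, she maximises the weight achieved on the worst execution, and in its \emph{incremental} version she does so after every history. The two criteria can also be added. The main theorem of Cao et al.\ states that max-guarantee and max-observation synthesis are 2EXPTIME-complete. For $n$ objectives with product automaton $\A$, membership rests on algorithms with running times $O(2^n|\A|)$ and $O(|\A|)$. Hardness is inherited from a single formula, and so leaves open the cost of having many objectives.

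Two lines of related work are relevant. Weinhuber et al.~\cite{WSAPDV26} compute all realisable sets of \LTLf objectives in one symbolic fixed point. It ranges over pairs of a product state and a set of objectives, so its state space again carries a factor $2^n$. For reachability targets in an explicit graph, Fijalkow and Horn~\cite{FH10} determine the complexity and the memory needed to visit all targets, and Bose et al.~\cite{BHPSZ25} study how many can be visited or promised. Conditional lower bounds are known for related planning problems~\cite{CDHS18} and for the intersection of DFAs~\cite{OW20}.

What, then, does one more objective cost? Consider a robot that should enter each of $n$ rooms before that room is locked. A room is pending, visited or lost, so the product has $3^n$ states. To plan her next moves, however, the robot only has to know which rooms are pending. Whether another room was visited or lost shifts the value of all continuations by the same amount. Likewise, when she weighs up a promise, a room that she does not promise is as good as one already visited. Both problems can therefore be solved on $2^n$ states.

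We turn these observations into algorithms for arbitrary objectives. Given the minimal DFAs, their running time is $O(n|\Sigma|)$ times a product with one factor per objective, shown in Table~\ref{tab}. In particular, max-guarantee synthesis takes time $O(n|\A|)$ whenever each DFA has a sink. This is always so if different objectives may be satisfied by different prefixes of an execution, as in the definitions of~\cite{CSTZ26}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Problem & Cao et al.~\cite{CSTZ26} & This paper & Example: $p\Until q$\\
\midrule
max-guarantee & $2(\lambda+\kappa)$ \ [$\lambda+\kappa+1$] & $\lambda+1$ & $6\ [4]\to2$\\
(incremental) max-observation & $\lambda+\kappa$ & $\lambda+\min(\kappa,1)$ & $3\to2$\\
combination & $2(\lambda+\kappa)$ & $2\lambda+\min(\kappa,1)$ & $6\to3$\\
\bottomrule
\end{tabular}
\caption{Factor contributed to the running time by an objective whose minimal DFA has $\kappa\le2$ sinks and $\lambda$ other states. The bracketed factor results from building a separate product for each subset, as suggested after Theorem~3 of~\cite{CSTZ26}.}
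\label{tab}
\end{table}

Most of our work goes into showing that no further saving of this kind exists. Fix any satisfiable formula, and consider instances with $n$ copies of it, each reading its own subsequence of the trace, and at most two auxiliary objectives. If one of our three factors can be lowered on these instances, then satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. This would refute the Strong Exponential Time Hypothesis (SETH)~\cite{IP01}. Under SETH, our factors are thus the exact price of an objective, formula by formula. For max-observation, the same construction shows without any hypothesis that our factor is also optimal for the number of states of a strategy.

Several ingredients have precedents. Letting the agent forgo a goal is used in planning with soft goals~\cite{KG09}, and paying weights early in order to merge states is the idea of weight pushing~\cite{Moh00}. We use the descending attractor computation of~\cite{CSTZ26} as a subroutine. The lower bound groups variables as in~\cite{LMS18}, and its use of balanced vectors is akin to Berkowitz's treatment of slice functions~\cite{Ber82}.

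\section{Preliminaries}

\subsection{\texorpdfstring{\LTLf}{LTLf} Basics}

\LTLf formulas are built from atoms with Boolean connectives, the strong next operator $\Next$ and the until operator $\Until$. They have the usual semantics on non-empty finite traces~\cite{DV13}. We use the abbreviations $\mathit{tt}$, $\mathit{ff}$, $\Ev$, $\Al$ and $\last=\neg\Next\mathit{tt}$. The set $L(\varphi)$ of models of $\varphi$ is recognised by a DFA of at most doubly exponential size. It never contains the empty trace.

For a state $q$ of a DFA with state set $Q$ and alphabet $\Sigma$, let $L(q)$ be the language accepted from $q$. We call $q$ \emph{open} if $L(q)\notin\{\emptyset,\Sigma^*\}$. In a minimal DFA all states are reachable and have distinct languages. It therefore has at most two states that are not open: an accepting sink $\top$ and a rejecting sink $\bot$. If a set $L(q)$, $\Sigma^*\setminus L(q)$ or $L(q)\setminus L(q')$ is non-empty, it contains a word of length at most $|Q|^2$.

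\subsection{\texorpdfstring{\LTLf}{LTLf} Synthesis}

The atoms are divided into inputs $\X$ and outputs $\Y$, and $\Sigma=2^{\X\cup\Y}$. A \emph{strategy} is a map $\sigma:(2^\X)^*\to2^\Y$. Its \emph{plays} are the infinite traces
\[(X_0\cup\sigma(\epsilon))\,(X_1\cup\sigma(X_0))\,(X_2\cup\sigma(X_0X_1))\cdots,\]
and its \emph{histories} are their finite prefixes. A \emph{transducer} is a finite-state machine that implements a strategy: it reads the inputs, and its state determines the next output.

\subsection{DFA Games}

An \emph{arena} is a finite set $S$ with a transition function $(s,a)\mapsto s\cdot a$ for $a\in\Sigma$. The states from which the agent can force a visit to a target $T\subseteq S$ are found by the \emph{attractor computation}. It marks $T$, and then repeatedly marks a state $s$ if, for some output $Y$, all successors $s\cdot(X\cup Y)$ are marked. These outputs form a winning strategy. With a counter of unmarked successors for each pair $(s,Y)$, the computation takes time $O(|S||\Sigma|)$. The same total bound holds if it is resumed several times with additional targets.

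Running times refer to a random access machine that adds or compares two weights in one step. Like those in~\cite{CSTZ26}, they exclude the construction of the individual DFAs. As there, $\A$ denotes the full Cartesian product of these DFAs, and $|\A|$ counts its transitions.

\section{Optimal Synthesis}

An instance consists of objectives $\varphi_1,\dots,\varphi_n$ and weights $G,V:\{1,\dots,n\}\to(0,1]$, extended additively to sets. We identify objectives with their indices and discard unsatisfiable ones.

There are two ways of saying that a play achieves several objectives. The definitions in~\cite{CSTZ26} allow a separate prefix for each objective, whereas the games there and in~\cite{WSAPDV26} ask for one prefix that satisfies all of them. The two differ, for instance on $\{\last,\neg\last\}$. We cover both by setting
\[L_i=L(\varphi_i)\,\Sigma^*\quad\text{(\emph{separate} semantics)}\qquad\text{or}\qquad L_i=L(\varphi_i)\quad\text{(\emph{joint} semantics)}.\]
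For a finite trace $h$, let $\Sat(h)=\{i\mid h\in L_i\}$. A strategy \emph{realises} a set $\Gamma$ of objectives if each of its plays has a prefix $h$ with $\Gamma\subseteq\Sat(h)$. For a play $\pi$, let
\[V_\Gamma(\pi)=\max\{V(\Sat(h))\mid h\text{ is a finite prefix of }\pi,\ \Gamma\subseteq\Sat(h)\},\]
with $\max\emptyset=-\infty$. Let $V_\Gamma(\sigma)$ be the minimum of $V_\Gamma$ over the plays of $\sigma$.

\begin{definition}[Optimal synthesis, after~\cite{CSTZ26}]
Each of the following problems asks for the optimal value and a strategy that attains it.
\begin{itemize}
\item[$(\pg)$] \emph{Max-guarantee:} maximise $G(\Gamma)$ over the pairs $(\sigma,\Gamma)$ such that $\sigma$ realises $\Gamma$.
\item[$(\po)$] \emph{Max-observation:} maximise $V_\emptyset(\sigma)$.
\item[$(\pc)$] \emph{Combination:} maximise $G(\Gamma)+V_\Gamma(\sigma)$ over all pairs $(\sigma,\Gamma)$.
\end{itemize}
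A strategy is \emph{incrementally optimal} if, for each of its histories $h$, it maximises the minimum of $V_\emptyset$ over its plays that extend $h$, among all strategies that have $h$ as a history.
\end{definition}

By \emph{the DFA of} $\varphi_i$ we mean the minimal DFA $\D^i$ of $L_i$. We write $U^i$ for its set of open states. Its initial state $q^i_0$ is open, because it is rejecting and $\varphi_i$ is satisfiable. Under the separate semantics, $\D^i$ is obtained from any DFA for $L(\varphi_i)$ by making the accepting states absorbing and minimising. It is then no larger than that DFA, and it has the sink $\top$.

\begin{definition}[Bases]
If the DFA of a satisfiable formula $\varphi$ has $\lambda$ open states and $\kappa$ sinks, the \emph{bases} of $\varphi$ are
\[b_\pg(\varphi)=\lambda+1,\qquad b_\po(\varphi)=\lambda+\min(\kappa,1),\qquad b_\pc(\varphi)=2\lambda+\min(\kappa,1).\]
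\end{definition}

All bases are at least $2$, as the DFA has an accepting state besides its initial state. To speak of the cost of one formula, we need many objectives of the same shape. We obtain them by substitution and clocking (cf.~\cite{EFHMV03}).

\begin{definition}[Copies]
Let $\tick$, $\off$ and $\theta(p)$, for the atoms $p$ of $\varphi$, be propositional formulas. Under the joint semantics we require $\off=\mathit{ff}$. The corresponding \emph{copy} of $\varphi$ is
\[\Al\neg\off\ \wedge\ \big(\neg\tick\Until(\tick\wedge\varphi^\circ)\big),\]
where $p^\circ=\theta(p)$, the map $^\circ$ commutes with Boolean connectives, and
\[(\Next\psi)^\circ=\Next(\neg\tick\Until(\tick\wedge\psi^\circ)),\qquad
(\psi_1\Until\psi_2)^\circ=(\neg\tick\vee\psi_1^\circ)\Until(\tick\wedge\psi_2^\circ).\]
\end{definition}

The \emph{view} of a trace is obtained by deleting the letters that violate $\tick$ and replacing every other letter $a$ by $\{p\mid a\models\theta(p)\}$. By structural induction, a trace satisfies the copy iff $\off$ never holds and the view is in $L(\varphi)$. An automaton for the copy can thus run the DFA of $\varphi$ on the view. Under the separate semantics, a letter satisfying $\off$ instead sends every state other than $\top$ to a rejecting sink. Hence a copy has no more open states than $\varphi$, and it has strictly fewer if it has a sink while $\varphi$ has none. Its bases are therefore at most those of $\varphi$.

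An \emph{$n$-fold $\varphi$-instance} consists of $n$ copies of $\varphi$ and at most two further objectives. Its \emph{size} $m$ includes the formulas, the weights and the transition tables of the individual DFAs.

\begin{theorem}\label{thm:main}
The following holds under either semantics, for each $P\in\{\pg,\po,\pc\}$.
\begin{enumerate}
\item Given the DFAs of the objectives, problem $P$ can be solved in time
\[O\Big(n\,|\Sigma|\prod_{i=1}^n b_P(\varphi_i)\Big).\]
The strategy returned is a transducer with at most $1+\prod_i b_P(\varphi_i)$ states. For $P=\po$ it is incrementally optimal. In particular, $n$-fold $\varphi$-instances are solved in time $b_P(\varphi)^n\,m^{O(1)}$.
\item Let $\varphi$ be any satisfiable formula and $0<\varepsilon<1$. Unless SETH fails, the optimal value of $P$ on $n$-fold $\varphi$-instances cannot be computed in time $(b_P(\varphi)-\varepsilon)^n\,m^{O(1)}$.
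\item For all such $\varphi$ and $\varepsilon$ and infinitely many $n$, there is an $n$-fold $\varphi$-instance of size $n^{O(1)}$ on which every optimal max-observation transducer has at least $(b_\po(\varphi)-\varepsilon)^n$ states. If the DFA of $\varphi$ has an accepting sink, so that $b_\pg(\varphi)=b_\po(\varphi)$, the same holds for max-guarantee.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Upper bounds.} Item~1 follows from Theorems~\ref{thm:g}, \ref{thm:o}, \ref{thm:otime} and~\ref{thm:c}.
\textbf{Lower bounds.} Items~2 and~3 follow from Theorems~\ref{thm:lower} and~\ref{thm:memory}.
\end{proof}

\begin{example}
The robot from the introduction has the objectives $\neg\mathit{locked}_i\Until\mathit{room}_i$, for which $\lambda=1$ and $\kappa=2$. With $20$ rooms, the product has $3^{20}\approx3.5\cdot10^9$ states. Our arenas for max-guarantee and max-observation have about $2^{20}\approx10^6$.

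Under the joint semantics, the formula $\Ev(\last\wedge p)$ has $\lambda=2$ and $\kappa=0$, so its bases are $3$, $2$ and $4$. Its $n$-fold instances have products of size $2^nm^{O(1)}$. Under SETH, max-guarantee synthesis is therefore exponentially harder than max-observation synthesis on these instances, and the bound $O(n|\A|)$ does not extend to DFAs without sinks.
\end{example}

\section{Max-Guarantee Synthesis}

We let the promise determine the \emph{starting state} of a game whose target is fixed. A single attractor computation then decides all $2^n$ promises.

\paragraph{Step 1: Arena Construction.}
The states are the tuples in $\prod_i(U^i\cup\{*\})$ and an absorbing state $\fail$. On reading a letter, a component $*$ stays unchanged and every other component moves as in $\D^i$. If some component reaches $\bot$, the successor is $\fail$. Otherwise it is the resulting tuple, with every $\top$ replaced by $*$.

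\paragraph{Step 2: Target and Starting States.}
The target $T$ consists of the tuples in which every component other than $*$ is accepting. For a set $\Gamma$ of objectives, the tuple $s^\Gamma$ has component $q_0^i$ for $i\in\Gamma$ and $*$ for $i\notin\Gamma$.

\paragraph{Step 3: Game Solving.}
Run the attractor computation for $T$. Among the sets $\Gamma$ for which $s^\Gamma$ is marked, select one that maximises $G(\Gamma)$. Return $G(\Gamma)$ and the attractor strategy started in $s^\Gamma$, with arbitrary outputs where it is undefined.

\begin{theorem}\label{thm:g}
These steps solve max-guarantee synthesis in time $O(n|\Sigma|\prod_i b_\pg(\varphi_i))$, and return a transducer with at most $1+\prod_i b_\pg(\varphi_i)$ states.
\end{theorem}
\begin{proof}
\textbf{Correctness.} By induction on a finite trace $h$, the state $s^\Gamma\cdot h$ is $\fail$ iff $h$ takes some $\D^i$ with $i\in\Gamma$ to $\bot$. Otherwise its components in $\Gamma$ are the states of the $\D^i$ after $h$, with $*$ for $\top$, and its other components are $*$. In both cases, $s^\Gamma\cdot h\in T$ iff $\Gamma\subseteq\Sat(h)$. A strategy thus realises $\Gamma$ iff it forces a visit to $T$ from $s^\Gamma$.

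\textbf{Complexity.} There are $1+\prod_i b_\pg(\varphi_i)$ states, and each transition is computed in time $O(n)$. Scanning the starting states takes time $O(n2^n)$, which is within the bound as all bases are at least $2$.
\end{proof}

The same argument applies from any product state $(q_1,\dots,q_n)$. The set $\Gamma$ is realisable from there iff no $q_i$ with $i\in\Gamma$ is $\bot$ and the tuple obtained by writing $*$ for $\top$ and for all $i\notin\Gamma$ is marked. Step~3 therefore also yields the whole winning relation of~\cite{WSAPDV26}.

\section{Max-Observation Synthesis}

Under max-observation the agent may lose an objective, so reaching $\bot$ is no longer a failure. We merge $\bot$ with $\top$ and record the difference as a reward on the transition. We first solve the resulting game, then show that the solution is incrementally optimal, and finally add promises.

\subsection{The Algorithm}

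\paragraph{Step 1: Arena Construction.}
Component $i$ ranges over $U^i$, together with $*$ if $\D^i$ has a sink. It moves as in $\D^i$, except that both sinks are replaced by $*$. The arena is the product of these components and has $\prod_i b_\po(\varphi_i)$ states.

\paragraph{Step 2: Rewards.}
Let $\rew(s,a)$ be the total $V$-weight of the components that are open in $s$ and that $a$ takes to $\top$. Let $\cur(s)$ be the total $V$-weight of the components that are open and accepting in $s$. The \emph{payoff} of a run $s_0a_0s_1a_1\cdots$ is
\[\max_{t\ge0}\Big(\cur(s_t)+\sum_{j<t}\rew(s_j,a_j)\Big).\]
Each objective is counted at most once in each term, so there are finitely many possible payoffs.

\emph{Layer $j$} consists of the states with exactly $j$ components $*$. A transition either stays in its layer and has reward $0$, or leads to a higher layer. In the second case we call it an \emph{exit}.

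\paragraph{Step 3: Game Solving.}
We compute a value $f(s)$ and an output $\out(s)$ for every state, from the highest layer to the lowest. Give each exit $(s,a)$ of the current layer the value $\rew(s,a)+f(s\cdot a)$. Go through the finite numbers $v$ that occur in this layer as exit values or as values of $\cur$, in decreasing order. Round $v$ proceeds as follows.
\begin{itemize}
\item Mark all exits of value $v$, and all unmarked states of the layer with $\cur(s)=v$.
\item While there are an unmarked state $s$ of the layer and an output $Y$ such that every transition $(s,X\cup Y)$ is a marked exit or leads to a marked state of the layer, mark $s$ and set $\out(s)=Y$.
\item Set $f(s)=v$ for the states marked in this round.
\end{itemize}
States that are never marked receive $f(s)=-\infty$; this happens only in Section~\ref{sec:comb}. Outputs that have not been set are arbitrary.

\begin{lemma}\label{lem:value}
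From every state $s$, following $\out$ ensures a payoff of at least $f(s)$. Every strategy has a run from $s$ with payoff at most $f(s)$.
\end{lemma}
\begin{proof}
We use induction from the highest layer to the lowest.

For the first claim, suppose that $s$ is marked in round $v$. At a state marked by the second rule, $\out$ leads to a state or an exit that was marked earlier. After finitely many steps with reward $0$, the run therefore reaches a state marked by the first rule, or takes a marked exit. That state or exit was marked in a round $v'\ge v$. In the first case, the state has $\cur\ge v$. In the second case, the induction hypothesis bounds the payoff from below by the value of the exit, which is at least $v$.

For the second claim, fix a strategy and a real number $v>f(s)$. Let $W$ be the set of states of the layer with $f\ge v$. These are the states marked in rounds $v'\ge v$. Hence every state of the layer outside $W$ has $\cur<v$. Moreover, for each output at such a state, some input either keeps the run in the layer and outside $W$, or selects an exit of value less than $v$. Let the environment choose these inputs. If the run stays in the layer, its payoff is less than $v$. If it takes an exit $(s',a)$, then by induction it can be continued so that the payoff from $s'\cdot a$ is at most $f(s'\cdot a)$. The total payoff is again less than $v$. Since $v>f(s)$ was arbitrary and there are finitely many payoffs, the claim follows.
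\end{proof}

\subsection{Incremental Optimality}

Let $s_0=(q_0^1,\dots,q_0^n)$, and let $\sigma^*$ be the transducer that follows $\out$ from $s_0$. It stores neither the rewards collected nor the best value seen so far.

\begin{theorem}\label{thm:o}
The optimal max-observation value is $f(s_0)$, and $\sigma^*$ is incrementally optimal.
\end{theorem}
\begin{proof}
Let $R(h)$ be the total reward on the run of a finite trace $h$ from $s_0$. It is the weight of the objectives whose DFA is in $\top$ after $h$. The other members of $\Sat(h)$ are in open accepting states, so
\begin{equation}\label{eq:inv}
V(\Sat(h))=R(h)+\cur(s_0\cdot h).
\end{equation}
Fix a history $h$ of $\sigma^*$, and let $\mu$ be the largest value of $V(\Sat(h'))$ over the prefixes $h'$ of $h$. By~\eqref{eq:inv}, a play $h\pi$ has value $\max(\mu,R(h)+y)$, where $y$ is the payoff of the run of $\pi$ from $s_0\cdot h$. By Lemma~\ref{lem:value}, no strategy with history $h$ ensures more than $\max(\mu,R(h)+f(s_0\cdot h))$ after $h$, and $\sigma^*$ ensures this value. For the empty history it equals $f(s_0)$.
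\end{proof}

\begin{theorem}\label{thm:otime}
The algorithm runs in time $O(n|\Sigma|\prod_i b_\po(\varphi_i))$.
\end{theorem}
\begin{proof}
Each transition, reward and value of $\cur$ is computed in time $O(n)$. By induction over the layers, every finite $f(s)$ is the weight of a set of components that are open in $s$, and so is the value of every exit from $s$ if it is finite. At most $2^n$ distinct finite numbers therefore occur. With a balanced search tree, they are sorted and grouped in time $O(n)$ per state or exit. The rounds of a layer form one resumed attractor computation, which is linear in the number of transitions that start in that layer.
\end{proof}

\subsection{Combination with Max-Guarantee}\label{sec:comb}

A promise matters only while its objective is open. We let component $i$ range over $U^i\times\{0,1\}$, together with $*$ if $\D^i$ has a sink. The bit is $1$ if the objective is promised. It is kept as long as the component is open, and forgotten afterwards. We make two further changes.
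\begin{itemize}
\item If a promised component reaches $\bot$, the arena moves to an absorbing state $\fail$. This state forms a layer above all others, its transitions have reward $0$, and $\cur(\fail)=-\infty$.
\item If some promised open component of $s$ is rejecting, we set $\cur(s)=-\infty$.
\end{itemize}
Let $s^\Gamma$ have component $(q_0^i,1)$ for $i\in\Gamma$ and $(q_0^i,0)$ otherwise. We run Step~3 once, select a set $\Gamma$ that maximises $G(\Gamma)+f(s^\Gamma)$, and follow $\out$ from $s^\Gamma$.

\begin{theorem}\label{thm:c}
This solves the combined problem in time $O(n|\Sigma|\prod_i b_\pc(\varphi_i))$, with a transducer of at most $1+\prod_i b_\pc(\varphi_i)$ states.
\end{theorem}
\begin{proof}
For the run of $h$ from $s^\Gamma$, the sum $R(h)+\cur(s^\Gamma\cdot h)$ equals $V(\Sat(h))$ if $\Gamma\subseteq\Sat(h)$, as in~\eqref{eq:inv}. Otherwise some promised objective is in $\bot$ or in an open rejecting state, and the sum is $-\infty$. The payoff of a play $\pi$ from $s^\Gamma$ is thus $V_\Gamma(\pi)$. Transitions inside a layer still have reward $0$, and all others lead to higher layers, so the proof of Lemma~\ref{lem:value} applies. It shows that $f(s^\Gamma)=\max_\sigma V_\Gamma(\sigma)$ and that $\out$ attains this value. The arena has $1+\prod_i b_\pc(\varphi_i)>2^n$ states, and the running time follows as in Theorem~\ref{thm:otime}.
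\end{proof}

\section{Lower Bounds}

Fix a semantics, a problem $P\in\{\pg,\po,\pc\}$ and a satisfiable formula $\varphi$. Let $\D$ be the DFA of $\varphi$, with states $Q$ and open states $U$, and let $b=b_P(\varphi)$. We reduce circuit satisfiability to $P$ in such a way that each copy of $\varphi$ stores almost $\log_2b$ bits of an assignment, partly in its state and partly in whether it is promised.

The difficulty lies in reading these bits back. No objective can see which objectives are promised, and a state can only be tested in one direction: a copy in state $q$ passes every test for a state $q'$ with $L(q')\subseteq L(q)$. We overcome both obstacles by fixing how often each stored value occurs.

\subsection{The Reduction}

\paragraph{Step 1: Labels.}
As $\D$ is minimal, language inclusion is a partial order on $Q$. Choose an injective \emph{rank} $\rho:Q\to\mathbb N$ such that $L(q)\subseteq L(q')$ implies $\rho(q)\le\rho(q')$. Let $q_{\min}$ be the open state of least rank. Let $Z=\{(\top,1)\}$ if $\D$ has the sink $\top$, let $Z=\{(\bot,0)\}$ if its only sink is $\bot$, and let $Z=\emptyset$ if it has no sink. The set $B$ of \emph{labels} is
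\[
B=\begin{cases}
(U\times\{1\})\cup\{(q_{\min},0)\}&\text{if }P=\pg,\\
(U\times\{1\})\cup Z&\text{if }P=\po,\\
(U\times\{0,1\})\cup Z&\text{if }P=\pc.
\end{cases}
\]
In each case $|B|=b$. For $P\in\{\pg,\pc\}$, the label $(q,t)$ describes a copy that is in state $q$ and is promised iff $t=1$. For $P=\po$, the bit $t$ is determined by $q$.

Let $k$ be a positive multiple of $b$, to be chosen later as a constant. A vector in $B^k$ is \emph{balanced} if it contains every label exactly $k/b$ times. The number $M$ of balanced vectors is the largest of at most $(k+1)^b$ multinomial coefficients with sum $b^k$. Hence
\begin{equation}\label{eq:M}
b^k/(k+1)^b\le M\le b^k.
\end{equation}
Let $r=\lfloor\log_2M\rfloor\ge1$, and fix a \emph{decoding} map from the balanced vectors onto $\{0,1\}^r$.

Let $C$ be a Boolean circuit with $N$ inputs and size $z\ge N$. At a constant factor in size, we may assume that $C$ consists of binary AND and OR gates over literals. Split its inputs into $d=\lceil N/r\rceil$ groups of $r$, adding unused inputs if necessary. We use $n=kd$ copies of $\varphi$, arranged in $d$ \emph{blocks} of $k$. A sequence of $d$ balanced vectors gives a label to every copy, and it decodes to an assignment. Every such sequence has the same number $n_1$ of labels with $t=1$, and the same number $n_+$ of labels with $q\ne\bot$.

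\paragraph{Step 2: The Protocol.}
The players follow a finite protocol, during which words are \emph{fed} to individual copies, one letter per step.
\begin{enumerate}
\item \emph{Loading.} For each block in turn, the agent selects a balanced vector. A copy that receives the label $(q,t)$ is fed a fixed word that takes $\D$ from its initial state to $q$.
\item \emph{Evaluation.} A token starts at the output of $C$. The agent moves it to an argument of each OR gate that it meets, and the environment does so at AND gates. It ends at a literal $\ell$.
\item \emph{Audit.} For each block in turn, the agent announces a balanced vector. If the variable of $\ell$ belongs to this block's group, the vector must decode to values that make $\ell$ true. Then, for each copy of the block, the environment selects a word $u$ of length at most $|Q|^2$, which is fed to that copy. If the announced label is $(q,t)$, we call $u$ \emph{regular} if $u\in L(q)$ or $q=\bot$. Regular words are always allowed. Other words are allowed only if $t=0$, and only by setting the input atom $\flag$.
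\end{enumerate}
The protocol then enters a position $p_{\mathrm{end}}$, which feeds nothing and has no successor. Before that, a legal move always exists. A copy \emph{accepts} in a run of the protocol if $\D$ accepts the concatenation of the two words fed to it.

A position records the phase, the current block or gate, the literal $\ell$, and a constant amount of data about the current vector and word. It does not record the vectors of earlier blocks. There are thus $O(z^2)$ positions, each with a bounded number of successors.

\paragraph{Step 3: Objectives.}
The agent writes the current position in binary on the output atoms. At a position of the environment, the current input selects the successor through a fixed map. Inputs without $\flag$ range over all successors except those that select a word that is not regular, and inputs with $\flag$ range over all successors. A constant number of input atoms suffices, so $|\Sigma|=O(z^2)$.

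Write $[p]$ and $[X]$ for the conjunctions of literals that describe a position $p$ and an input $X$. The \emph{referee} is the objective
\[\chi=[p_{\mathrm{start}}]\wedge\Big(\Big(\bigvee_{(p,X,p')}[p]\wedge[X]\wedge\Next[p']\Big)\Until\big([p_{\mathrm{end}}]\wedge\last\big)\Big),\]
where the disjunction ranges over the triples such that $p'$ may follow $p$ under input $X$. Its models are the complete runs of the protocol, and every play has at most one such prefix. Its DFA has $O(|\Sigma|)$ states, since it suffices to remember the previous letter.

For copy $i$, the formula $\tick$ is the disjunction of $[p]$ over the positions that feed a letter to copy $i$. For an atom of $\varphi$, the substitution $\theta$ gives the disjunction over those of these positions whose letter contains the atom. Under the separate semantics, $\off=[p_{\mathrm{end}}]$. Under both semantics we obtain:
\begin{equation}\label{eq:sat}
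\text{if }\chi\in\Sat(h),\text{ then the copies in }\Sat(h)\text{ are exactly those that accept.}
\end{equation}
For $P=\pc$ only, we add the \emph{bonus} objective $\Ev\,\flag$.

\paragraph{Step 4: Weights.}
Let $\eta=1/(4n)$. Both weights of the referee are $1$, and both weights of the bonus are $1/4$. Each copy has $G$-weight $\eta^2$ and $V$-weight $\eta$. The threshold is
\[
\tau=\begin{cases}
1+n_1\eta^2&\text{if }P=\pg,\\
1+n_+\eta&\text{if }P=\po,\\
2+n_1\eta^2+n_+\eta&\text{if }P=\pc.
\end{cases}
\]
For fixed $\varphi$ and $k$, this $n$-fold $\varphi$-instance and its DFAs are constructed in time $z^{O(1)}$.

\subsection{Correctness and Running Time}

\begin{lemma}\label{lem:complete}
If $C$ is satisfiable, the optimal value is at least $\tau$.
\end{lemma}
\begin{proof}
Choose balanced vectors that decode to a satisfying assignment. For $P\ne\po$, let $\Gamma$ consist of the referee and the $n_1$ copies labelled with $t=1$. The agent loads these vectors, keeps the token on true gates, and announces the same vectors in the audit. This is legal, so the referee is satisfied.

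A copy with $t=1$ is loaded with some $q\ne\bot$ and is then fed a word of $L(q)$, so it accepts. For $P\ne\po$, the strategy therefore realises $\Gamma$, and $G(\Gamma)=1+n_1\eta^2$. If all words are regular, the $n_+$ copies with $q\ne\bot$ accept, and the $V$-weight achieved is at least $1+n_+\eta$. For $P=\po$, all allowed words are regular. For $P=\pc$, any other word earns the bonus, whose weight is $1/4\ge n_+\eta$. The threshold is met in all three cases.
\end{proof}

For the converse, let $\sigma$, together with $\Gamma$ if $P\ne\po$, have value at least $\tau$. The copies and the bonus have total $G$-weight less than $1/2$ and total $V$-weight at most $1/2$. For $P\ne\po$ this forces $\chi\in\Gamma$. For $P=\po$ it forces the value of each play to be attained at a prefix $h$ with $\chi\in\Sat(h)$. So $\sigma$ always follows the protocol, and~\eqref{eq:sat} applies to the prefixes that determine its value.

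Fix inputs without $\flag$ for the loading phase, and let $q_i$ be the state that is then loaded into copy $i$. Call a play of $\sigma$ \emph{standard} if it starts with these inputs, never contains $\flag$, and feeds a word outside $L(q_i)$ to every copy $i$ that is announced as $\bot$. Such a word exists, because $\bot$ occurs in a label only if $\D$ has no sink $\top$. The environment can thus always play in this way. Its moves during the evaluation are unrestricted, as is its choice of regular words for all other copies.

\begin{lemma}\label{lem:truth}
Let $(c_i,t_i)$ be the label announced for copy $i$ in a standard play. Then $c_i=q_i$. If $P\ne\po$, then moreover $t_i=1$ iff $i\in\Gamma$.
\end{lemma}
\begin{proof}
We first derive two consequences of the threshold.
\begin{itemize}
\item[(A)] If $P\in\{\po,\pc\}$, at least $n_+$ copies accept in every standard play.
\item[(B)] If $P\in\{\pg,\pc\}$, then $\Gamma$ contains at least $n_1$ copies, and they accept in every play.
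\end{itemize}
For $P=\po$ and $P=\pg$ these are immediate. Let $P=\pc$. The strategy realises $\Gamma$, since its value is finite. The bonus is not in $\Gamma$, since the environment need not set $\flag$. Hence $G(\Gamma)\le1+n\eta^2<1+\eta$, and so $V_\Gamma(\sigma)>1+(n_+-1)\eta$. This gives~(A). In a standard play, the $n-n_+$ copies announced as $\bot$ do not accept. Hence $V_\Gamma(\sigma)\le1+n_+\eta$, and so $G(\Gamma)\ge1+n_1\eta^2$. This gives~(B).

Next we establish three facts about the given play.
\begin{itemize}
\item[(i)] \emph{If $P\in\{\po,\pc\}$, or if $P=\pg$ and $i\in\Gamma$, then $\rho(c_i)\le\rho(q_i)$.}
Otherwise $L(c_i)\not\subseteq L(q_i)$, and in particular $c_i\ne\bot$. After the announcement, the environment can feed copy $i$ a word of $L(c_i)\setminus L(q_i)$, which is regular, and complete the play to a standard one. In that play, neither copy $i$ nor any of the $n-n_+$ copies announced as $\bot$ accepts. This contradicts (A) if $P\in\{\po,\pc\}$, and (B) if $P=\pg$.
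\item[(ii)] \emph{If $\rho(c_i)\le\rho(q_i)$ for all $i$, then $c_i=q_i$ for all $i$.}
Both the loaded and the announced vectors are balanced, so $\sum_i\rho(c_i)=\sum_i\rho(q_i)$. All the inequalities are therefore equalities, and $\rho$ is injective.
\item[(iii)] \emph{If $P\ne\po$ and $q_i\ne\top$ for all $i$ with $t_i=0$, then the copies in $\Gamma$ are exactly those with $t_i=1$.}
If $t_i=0$, the environment can set $\flag$ and feed copy $i$ a word outside $L(q_i)$. So $i\notin\Gamma$ by~(B). Only $n_1$ copies remain, and by~(B) all of them are in $\Gamma$.
\end{itemize}

For $P\in\{\po,\pc\}$, facts (i) and (ii) give $c_i=q_i$ for all $i$. For $P=\pc$, fact (iii) then applies, because $(\top,0)$ is not a label.

For $P=\pg$ we argue in the opposite order. All loaded states are open, so (iii) applies. If $i\in\Gamma$, then $\rho(c_i)\le\rho(q_i)$ by~(i). If $i\notin\Gamma$, then $t_i=0$, so $c_i=q_{\min}$, and the same inequality holds by the choice of $q_{\min}$. Fact (ii) completes the proof.
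\end{proof}

\begin{lemma}\label{lem:sound}
If the optimal value is at least $\tau$, then $C$ is satisfiable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:truth}, the agent announces the same vectors in all standard plays. Let $\alpha$ be the assignment to which they decode. If $\alpha$ falsified $C$, the environment could keep the token on gates that are false under $\alpha$, and so reach a false literal in a standard play. The announcement for the block of that literal would then be illegal, although $\sigma$ follows the protocol.
\end{proof}

SETH asserts that there is no $\gamma>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $N$ variables can be decided in time $O(2^{(1-\gamma)N})$~\cite{IP01}. Our lower bound needs only the weaker assumption that no such saving is possible for arbitrary circuits.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<1$, and suppose that the optimal value of $P$ on $n$-fold $\varphi$-instances of size $m$ can be computed in time $(b-\varepsilon)^nm^{O(1)}$. Then there is a $\gamma>0$ such that satisfiability of Boolean circuits with $N$ inputs and size $z$ can be decided in time $2^{(1-\gamma)N}z^{O(1)}$. In particular, SETH fails.
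\end{theorem}
\begin{proof}
By~\eqref{eq:M}, the ratio $r/k$ tends to $\log_2b$ as $k$ grows. Fix $k$ such that
\[\gamma=1-\frac kr\log_2(b-\varepsilon)>0.\]
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, a circuit is satisfiable iff the optimal value of its instance is at least $\tau$. This instance has $m=z^{O(1)}$ and $n\le kN/r+k$, so $(b-\varepsilon)^n\le b^k\,2^{(1-\gamma)N}$.
\end{proof}

\subsection{Strategy Size}

If the environment does the loading, the audit forces the agent to remember what was loaded. This extends the store-and-recall argument for generalised reachability games~\cite{FH10} to arbitrary objectives, and it needs no complexity assumption.

\begin{theorem}\label{thm:memory}
Let $b=b_\po(\varphi)$ and $0<\varepsilon<1$. For infinitely many $n$, there is an $n$-fold $\varphi$-instance of size $n^{O(1)}$ on which every optimal max-observation transducer has at least $(b-\varepsilon)^n$ states. If $\D$ has the sink $\top$, so does every optimal max-guarantee transducer.
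\end{theorem}
\begin{proof}
By~\eqref{eq:M}, we can fix $k$ with $M\ge(b-\varepsilon)^k$. Take the construction for $P=\po$ with any number $d$ of blocks and $n=kd$. Let the environment select the vectors during loading, and omit the evaluation and the condition on $\ell$.

By repeating the loaded vectors in the audit, the agent ensures $\tau$, as in Lemma~\ref{lem:complete}. Every optimal transducer therefore ensures $\tau$ too. The proof of Lemma~\ref{lem:truth} does not depend on who selects the loaded vectors, so the lemma holds for each of the $M^d$ loadings. For $P=\po$ a label is determined by its state. In standard plays, the transducer thus announces exactly the loaded vectors.

Fix inputs without $\flag$ for each loading, and suppose that two different loadings leave the transducer in the same state. Let $j$ be the first block in which they differ. Take a standard play for the first loading, and supply its remaining inputs after the second loading as well. The transducer produces the same outputs in both cases. The loadings agree before block $j$, so up to the announcement for block $j$, the second history is also a prefix of a standard play for its loading. That announcement must then equal two different vectors, a contradiction. Hence there are at least $M^d\ge(b-\varepsilon)^n$ states.

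If $\D$ has the sink $\top$, then $n_+=n$, and the repeating strategy realises all objectives. So does every optimal max-guarantee transducer. It therefore ensures $\tau$, and the same argument applies.
\end{proof}

\section{Conclusions}

We have refined the 2EXPTIME-completeness of optimal \LTLf synthesis into an exact cost per objective. Treating achieved, lost and unpromised objectives alike wherever this is sound gives algorithms that solve a single game, on an arena that can be exponentially smaller than the product automaton. Under SETH, the resulting bases are optimal on the $n$-fold instances of every satisfiable formula.

The savings are largest for many objectives with small automata. For automata without sinks, our bases agree with those obtainable from~\cite{CSTZ26}, and the new result is their conditional optimality. Our bounds are worst-case bounds in the sizes of the individual automata, and we have not implemented the algorithms. It remains to be seen how much of the saving carries over to symbolic implementations, and for which formulas the lower bounds persist without auxiliary objectives.

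\end{document}
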